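\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amsthm,amssymb}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\ARL}{\mathsf{ARL}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\esssup}{ess\,sup}

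\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Least Favorable High-Dimensional Changes for Window-Limited CuSum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider detecting a change in a $p$-variate normal sequence when the post-change distribution is estimated from a window of $n$ samples and $p/n\to\gamma$. Malinas, Song, Robinson and Hero found that the delay of CuSum then depends on the whole unknown covariance spectrum. We determine the best delay that can be guaranteed from $d$, the Kullback-Leibler divergence per coordinate, alone. We work in their regime, where the threshold grows faster than $n^2$, and allow the CuSum recursion to use any density estimate computed from the window. For every $\gamma<1$ and $d>0$ we find the exact minimax normalized delay and a least favorable spectrum. Both are given by a conformal map onto a domain slit along a cycloid. The delay exceeds the known-parameter value $1/d$ by at most $5\gamma/(2d^2)$, and the excess is asymptotic to $(\mathrm{Li}_2(\gamma)/\gamma-1)/d^2$ as $d\to0$. For every $\gamma>1$ the minimax delay is infinite, the worst case being taken with no common bound on condition numbers. The guarantee therefore stays bounded as the window shrinks to the dimension and disappears once the window is shorter.
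\end{abstract}

\section{Introduction}
Let $\bx_1,\bx_2,\ldots\in\RR^p$ be independent observations with
\begin{equation}\label{eq:data}
\bx_t\sim\begin{cases}\cN(\mathbf 0,\bI),&t\le\nu,\\ \cN(\bmu,\bS),&t>\nu,\end{cases}
\end{equation}
where $\nu$, $\bmu$ and $\bS$ are unknown. Quickest change detection (QCD) asks for an alarm soon after $\nu$, subject to a mean time $e^b$ between false alarms. Suppose the Kullback-Leibler (KL) divergence of the change is $pd$. If $\bmu$ and $\bS$ were known, CuSum would have the optimal first-order delay $b/(pd)$, whatever the form of the change \cite{page,lorden}.

The window-limited CuSum (WLCuSum) of \cite{xie} estimates the parameters from the latest $n$ observations. Malinas, Song, Robinson and Hero \cite{msrh} analyzed it when $p/n\to\gamma$. Their delay is $b/(p(d-\cD))$, where $\cD$ is the normalized divergence between the true and estimated post-change distributions. They minimize $\cD$ over shrinkage estimators by means of the Ledoit-Wolf estimator LWISE \cite{lw22}. The minimum is an implicit functional of the limiting spectrum of $\bS$, which the designer does not know. This leaves open how much of $d$ can be lost to estimation, and whether another estimator could give a better guarantee.

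We answer both questions. For $\gamma<1$, we maximize the optimal loss $\cD$ over all spectra of divergence $d$. The maximizer is unique and comes from a conformal map with a cycloid slit. It determines the minimax delay over WLCuSum procedures with arbitrary density estimators. We then bound the excess delay uniformly in $\gamma<1$, find its sharp constants for weak and strong changes, and show that it is infinite for $\gamma>1$.

Least favorable distributions are a standard device in robust QCD, where they are usually identified by stochastic ordering \cite{uvm}. Here all candidates have the same divergence and differ only in how hard they are to learn. The problem is closer to Pinsker's \cite{pinsker}, with a KL sphere of covariance matrices in place of an ellipsoid of means. The shrinkage results of \cite{lp,lw18,lw22,dly} evaluate the optimal loss at a given spectrum, and \cite{bao} analyzes a particular spectral monitoring rule. We know of no earlier solution of the extremal problem treated here.

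\section{Window-Limited Quickest Change Detection}
Write $\E_\nu$ for expectation under \eqref{eq:data} and $f_0$ for the density of $\cN(\mathbf 0,\bI)$. Lorden's criteria \cite{lorden} are $\ARL(\tau)=\E_\infty\tau$ and
\[
\WADD(\tau)=\sup_{\nu\ge0}\esssup\E_\nu[(\tau-\nu)^+\mid\bx_1,\ldots,\bx_\nu].
\]

\begin{definition}[WLCuSum]
A predictor $q_n$ assigns to each $\bW\in\RR^{p\times n}$, measurably, a probability density $q_n(\cdot\mid\bW)$ on $\RR^p$. Put $Y_n=0$ and, for $t>n$,
\[
Z_t=\log\frac{q_n(\bx_t\mid\bx_{t-n},\ldots,\bx_{t-1})}{f_0(\bx_t)},\quad Y_t=(Y_{t-1}+Z_t)^+.
\]
The stopping time is $\hat\tau_n=\inf\{t>n:Y_t\ge b_n\}$.
\end{definition}

The procedures of \cite{msrh} are those with normal $q_n$. For every predictor, $e^{Z_t}$ has conditional mean one under $\E_\infty$, so the Shiryaev-Roberts martingale argument of \cite{xie} gives $\ARL(\hat\tau_n)\ge e^{b_n}$.

\section{Worst-Case High-Dimensional QCD}
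\subsection{Minimax Framework}
We assume throughout that $p=p_n$ satisfies $p/n\to\gamma\in(0,\infty)$ and that $b_n/n^2\to\infty$, as in \cite{msrh}. Let $\cH$ be the set of probability measures with compact support in $(0,\infty)$. A \emph{model} is a sequence $(\bmu_n,\bS_n)$ that satisfies the following condition for some $H\in\cH$ and $d>0$.

\smallskip\noindent
\textsc{[Model($H,d$)]} The norms $\|\bS_n\|$ and $\|\bS_n^{-1}\|$ are bounded in $n$, the empirical spectral distribution of $\bS_n$ converges weakly to $H$, and $p^{-1}\KL(\cN(\bmu_n,\bS_n)\|f_0)\to d$.
\smallskip

The bound on the norms may depend on the model. This is the assumption of \cite{msrh}, with $d=D_\infty$, except that we do not require $\supp H$ to be a finite union of intervals. Every model satisfies
\[
d\ge D(H):=\frac12\int(y-1-\log y)\dd H(y),
\]
with equality when $\bmu_n=\mathbf 0$.

\begin{definition}[Minimax delay and loss]
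Set
\[
T_\gamma(d)=\inf_{(q_n)}\ \sup\ \limsup_{n\to\infty}\ p\,b_n^{-1}\WADD(\hat\tau_n),
\]
where the supremum is over all models with divergence $d$, and set $\cL_\gamma(d)=T_\gamma(d)-1/d$.
\end{definition}

Thus $\cL_\gamma$ is the minimax version of the loss $\cL_\infty$ in \cite{msrh}.

Let $\gamma<1$ and $H\in\cH$, and let $G$ be the limiting spectral distribution of the sample covariance matrix. Define
\[
w(z)=1+\gamma\int\frac{x}{z-x}\dd G(x),\qquad z\in\CC_+.
\]
This function extends continuously to $\RR$ \cite{sc}. The optimal shrinkage function and its normalized KL loss are \cite{lp,lw22}
\begin{equation}\label{eq:oracle}
\begin{gathered}
\delta(x)=x/|w(x)|^2,\\
\cD(H)=\frac12\int\log\delta\dd G-\frac12\int\log y\dd H(y).
\end{gathered}
\end{equation}
The loss $\cD(H)$ is the quantity denoted $\cD_\infty(\delta^*)$ in \cite{msrh}. We also need two constants:
\begin{align*}
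s_\gamma&=\frac12+\frac{1-\gamma}{2\gamma}\log(1-\gamma)=\sum_{j\ge1}\frac{\gamma^j}{2j(j+1)}\le\frac\gamma2,\\
\kappa_\gamma&=\frac{\mathrm{Li}_2(\gamma)}\gamma-1=\sum_{j\ge1}\frac{\gamma^j}{(j+1)^2}\le\Big(\frac{\pi^2}6-1\Big)\gamma.
\end{align*}

\subsection{The Least Favorable Spectrum}
The function $\psi(z)=1-z+\log z$ maps $\CC_+$ conformally onto $\Omega=\{\Im\xi<\pi\}\setminus(-\infty,0]$. It takes the unit semicircle to the cycloid
\[
c(\phi)=\psi(e^{2\im\phi})=1-\cos2\phi+\im(2\phi-\sin2\phi).
\]

\begin{definition}[Cycloid map]\label{def:map}
For $\beta\in(0,1]$, let $\varphi_\beta\in(0,\pi/2]$ solve $\Im c(\varphi_\beta)=\pi\beta$. For $0<\varphi<\varphi_\beta$, the curve
\[
\eta(\phi)=\psi^{-1}(c(\phi)/\beta),\qquad0<\phi\le\varphi,
\]
is a simple arc in $\CC_+$ issuing from $\eta(0)=1$. Let $h$ be the conformal map of $\CC_+$ onto $\CC_+$ minus this arc with $h(0)=0$ and $h(z)=z+h_0+O(1/z)$ at infinity. Call $\varphi$ calibrated if $h(1-\gamma)$ is the tip $\eta(\varphi)$. In that case put
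\[
\Lambda_\gamma(\beta)=(1+\beta)s_\gamma+\frac{\beta}{2\gamma}\big[h_0+(1-\gamma)\log h'(0)\big].
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1)$.
\begin{enumerate}
\item For each $\beta\in(0,1]$, exactly one $\varphi$ is calibrated. Every $H\in\cH$ satisfies
\begin{equation}\label{eq:sharp}
\cD(H)\le\beta D(H)+\Lambda_\gamma(\beta),
\end{equation}
and equality holds for exactly one spectrum $H_\beta\in\cH$.
\item For each $d>0$, some $\beta\in(0,1)$ has $D(H_\beta)=d$. This $H_\beta$ is the unique maximizer of $\cD(H)$ subject to $D(H)\le d$, and the maximum is
\[
\Delta_\gamma(d)=\min_{0<\beta\le1}\{\beta d+\Lambda_\gamma(\beta)\}.
\]
\item For each $d>0$ we have $\Delta_\gamma(d)<d$ and
\[
T_\gamma(d)=\frac1{d-\Delta_\gamma(d)}.
\]
One sequence of normal plug-in predictors attains this value for all $d$. The lower bound already holds over the centered models with the spectrum $H_\beta$ of part 2.
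\end{enumerate}
\end{theorem}

The worst case of the LWISE delay $1/(d-\cD(H))$ given in \cite{msrh} is therefore $T_\gamma(d)$, and no other predictor improves on it.

\subsection{The Size of the Loss}
Evaluating $\Lambda_\gamma$ requires a conformal map. The next theorem gives explicit information.

\begin{theorem}\label{thm:size}
\mbox{}
\begin{enumerate}
\item If $\gamma<1$, then $\cL_\gamma(d)\le5\gamma/(2d^2)$ for all $d>0$, and
\[
\lim_{d\to0}d^2\cL_\gamma(d)=\kappa_\gamma,\qquad\lim_{d\to\infty}d^2\cL_\gamma(d)=s_\gamma.
\]
\item If $\gamma>1$, then $\cL_\gamma(d)=\infty$ for all $d>0$.
\end{enumerate}
\end{theorem}

Both limits are at least $\gamma/4$, so the bound in part 1 is within a factor of ten of the best one of its form. At $\gamma=1/2$ the limits are about $0.164$ and $0.153$. As $\gamma\uparrow1$ they tend to $\pi^2/6-1$ and $1/2$, so the transition at $\gamma=1$ is a jump.

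For weak changes the guaranteed delay is of order $d^{-2}$, against $d^{-1}$ with known parameters. The proof exhibits changes that approach the constant $\kappa_\gamma$. They lower a small fraction of the eigenvalues by log-uniformly distributed amounts of at most $\gamma$, and then restore the trace.

\section{The Extremal Problem}\label{sec:extremal}
In this section and the next, $\gamma<1$.

\subsection{An Angular Formula for the Loss}
We use the following facts \cite{sc,bs}. The law $G$ belongs to $\cH$, and $\mathrm dG(x)=-\Im w(x)\dd x/(\pi\gamma x)$. For $z\in\CC_+$, the point $u=z/w(z)$ is the unique solution in $\CC_+$ of
\begin{equation}\label{eq:MP}
\frac zu=1+\gamma\int\frac{y}{u-y}\dd H(y).
\end{equation}
The laws $G$ and $H$ have the same mean $m$. Multiplicativity of the determinant gives $\int\log x\dd G=\int\log y\dd H-2s_\gamma$, and so
\begin{equation}\label{eq:psi}
\int\psi\dd G=-2D(H)-2s_\gamma.
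\end{equation}

Multiplying \eqref{eq:MP} by $u$ and taking imaginary parts gives
\begin{equation}\label{eq:im}
\Im z=\Im u\,\Big(1-\gamma\int\frac{y^2}{|u-y|^2}\dd H(y)\Big).
\end{equation}
By Cauchy-Schwarz, $w$ takes values in the disc $\mathbb B=\{|w-1|\le\sqrt\gamma\}$. For $x>0$ we may thus write $w(x)=|w(x)|e^{-\im\theta(x)}$, with $\theta$ continuous and $0\le\theta\le\arcsin\sqrt\gamma$.

Call $g$ \emph{admissible} if it is bounded and holomorphic on $\CC_+$, continuous up to $\RR$, and real on $\RR$ outside a compact subset of $(0,\infty)$. Reflection and Cauchy's formula give
\begin{equation}\label{eq:cauchy}
g(z)=g(\infty)+\frac1\pi\int\frac{\Im g(x)}{x-z}\dd x.
\end{equation}
Taking $g=\log w$ shows that $\theta$ determines $w$, and hence $H$ by \eqref{eq:MP}. This is the Markov-Krein representation \cite{kerov}.

Let $f$ be holomorphic near $\mathbb B$ and real on $\mathbb B\cap\RR$, and put $[f]=\Im f(w)/\Im w$. We have $w(0)=1-\gamma$ and $w(z)=1+\gamma m/z+O(z^{-2})$. Expanding \eqref{eq:cauchy} for $g=f\circ w$ at $0$ and $\infty$ yields
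\begin{align}
\textstyle\int[f]\dd G&=(f(1)-f(1-\gamma))/\gamma,\label{eq:sum0}\\
\textstyle\int x[f]\dd G&=mf'(1),\label{eq:sum1}\\
\textstyle\int x^{-1}[f]\dd G&=\textstyle f'(1-\gamma)\int x^{-1}\dd G.\label{eq:sum2}
\end{align}

\begin{lemma}\label{lem:angle}
Put $\alpha=\log|w|+1-\theta\cot\theta$ and $R(H)=D(H)-\cD(H)$. Then $\int\delta\dd G=m$ and
\begin{gather}
\cD(H)=s_\gamma-\int(1-\theta\cot\theta)\dd G=-\frac12\int\alpha\dd G,\label{eq:angle}\\
R(H)=\frac12\int(\delta-1-\log\delta)\dd G.\label{eq:R}
\end{gather}
\end{lemma}
\begin{proof}
For $f=w\log w$ we have $[f]=\log|w|+\theta\cot\theta$. Hence \eqref{eq:sum0} gives $\int\log|w|\dd G=\int(1-\theta\cot\theta)\dd G-2s_\gamma$. By \eqref{eq:oracle}, $\cD(H)=-s_\gamma-\int\log|w|\dd G$. These two identities give \eqref{eq:angle}. For $f=-1/w$ we have $x[f]=\delta$, so \eqref{eq:sum1} gives $\int\delta\dd G=m$, and \eqref{eq:R} follows.
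\end{proof}

The first integral in \eqref{eq:angle} plays the part that free Fisher information \cite{voi} plays for additive noise. Its Lebesgue integrand is proportional to $|w|(\sin\theta-\theta\cos\theta)$, which is a support function of the cycloid; see \eqref{eq:support} below. This is the reason for Definition~\ref{def:map}.

\subsection{Calibrating the Slit}
Fix $\beta$ and $\varphi$ as in Definition~\ref{def:map}. Near $1$ we can write $\psi=-\sigma^2$, with $\sigma$ conformal and real on the real axis. Then $\eta(\phi)=\sigma^{-1}(\sigma(e^{2\im\phi})/\sqrt\beta)$ for small $\phi$, so the slit and its mirror image form a regular analytic arc. By reflection, $h$ maps the exterior of an interval $[x_-,x_+]\subset(0,\infty)$ onto the exterior of this arc.

Opening the interval and the arc by Joukowski maps turns $h$ into a conformal map between the exteriors of two analytic Jordan curves. Hence $h$ is locally H\"older continuous on $\overline{\CC}_+$ and continues analytically across $\RR\setminus\{x_\pm\}$.

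Define $\vartheta$ by $h(x)=\eta(\vartheta(x))$ on $[x_-,x_+]$, and put $\vartheta=0$ elsewhere. This function is H\"older continuous. It increases from $0$ to $\varphi$ on an interval $[x_-,x_0]$ and decreases to $0$ on $[x_0,x_+]$. Rad\'o's theorem states that normalized conformal maps converge uniformly when the parametrized Jordan boundaries do \cite[Ch.~2]{pomm}. So $x_\pm$ and $\vartheta$, in the uniform norm, depend continuously on $(\beta,\varphi)$. Put
\[
F=\beta\,\psi\circ h,\qquad w_*(z)=\exp\Big(\frac1\pi\int\frac{\vartheta(x)}{z-x}\dd x\Big).
\]
Then $F=c(\vartheta)$ on $[x_-,x_+]$, and $F\le0$ on the rest of $(0,\infty)$. The function $w_*$ is continuous and nonzero on $\overline{\CC}_+$, and $-\arg w_*$ is the Poisson integral $P\vartheta$.

\begin{lemma}\label{lem:cal}
We have $x_0=w_*(0)$. Moreover, $x_0\to1$ as $\varphi\to0$ and $x_0\to0$ as $\varphi\to\varphi_\beta$. In particular, a calibrated $\varphi$ exists.
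\end{lemma}
\begin{proof}
Let $Q(z)=zF'(z)w_*(z)$. Since $c'(\phi)=4e^{\im\phi}\sin\phi$, we have $Q=4x|w_*|\vartheta'\sin\vartheta$ on $(x_-,x_+)$. Outside $[x_-,x_+]$, the function $Q$ is also real and analytic on $\RR$, with $Q(0)=\beta w_*(0)$. It therefore extends by reflection to $\CC\setminus\{x_\pm\}$.

Near $x_\pm$, the map $F$ is bounded and univalent, so $Q$ is square integrable and these singularities are removable. As $Q(z)\sim-\beta z$ at infinity, $Q(z)=\beta(w_*(0)-z)$. It changes sign at $x_0$, so $x_0=w_*(0)$. In particular, $x_0$ is continuous in $(\beta,\varphi)$.

As $\varphi\to0$ the slit shrinks to the point $1$, so $x_\pm\to1$. For the other limit, integrate along the semicircle of radius $x_0$:
\[
\pi\beta-\Im c(\varphi)=\beta x_0\int_0^\pi\Re\frac{1-e^{\im t}}{w_*(x_0e^{\im t})}\dd t.
\]
Since $0\le\vartheta\le\frac\pi2\mathbf 1_{(0,\infty)}$, we have $0\le P\vartheta(x_0e^{\im t})\le(\pi-t)/2$. The fraction thus has argument in $[(t-\pi)/2,0]$, and its real part is nonnegative. For $t\ge\pi/2$ we also have $|w_*|\le1$, so the real part is at least $1$. Hence $\pi\beta x_0/2\le\pi\beta-\Im c(\varphi)$, which tends to zero.
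\end{proof}

\subsection{Existence of the Population Spectrum}
Many laws are not limits of sample spectra, so we must show that $w_*$ comes from some $H$. We do so by continuing $z/w_*(z)$ through the cut.

\begin{lemma}\label{lem:deconv}
If $\varphi$ is calibrated, some $H\in\cH$ has $w=w_*$.
\end{lemma}
\begin{proof}
Put $u(z)=z/w_*(z)$. Its argument is the Poisson integral of $\pi\mathbf 1_{(-\infty,0)}+\vartheta$, so $u$ maps $\CC_+$ into $\CC_+$. Since $F(\CC_+)\subset\beta\Omega\subset\Omega$, the map $\zeta=\psi^{-1}\circ F$ also sends $\CC_+$ into $\CC_+$. Its boundary values are $e^{2\im\vartheta}$ on $[x_-,x_+]$, and are positive on the rest of $(0,\infty)$. For $z\in\CC_+$ define
\[
\ell(z)=\log u(z),\qquad\ell(\bar z)=\overline{\log u(z)-\log\zeta(z)}.
\]
Both expressions tend to $\log|u|+\im\vartheta$ on $(x_-,x_+)$. Thus $\ell$ is holomorphic on $\mathcal R=\CC_+\cup(x_-,x_+)\cup\CC_-$.

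The bounded harmonic function $\arg\zeta-\arg u$ has boundary values $\vartheta$ on $(0,\infty)$, and its upper limits on $(-\infty,0)$ are at most zero. By the maximum principle,
\begin{equation}\label{eq:lower}
\Im\ell(\bar z)\le P\vartheta(z)<\pi/2,\qquad z\in\CC_+.
\end{equation}
So $\limsup\Im\ell\le0$ at each point of $\partial\mathcal R\cup\{\infty\}$ approached from below. When such a point is approached from above, either $\Im\ell$ tends to $0$ or $\pi$, or $|\Re\ell|\to\infty$.

It follows that $e^\ell$ is a proper map from $\mathcal V=\{0<\Im\ell<\pi\}$ to $\CC_+$. It therefore takes every value equally often, counting multiplicity. By \eqref{eq:lower}, the value $re^{3\pi\im/4}$ can be taken only in $\CC_+$. For large $r$ it is taken there exactly once, because $u$ is bounded on bounded sets and is analytic near infinity with $u(z)=z+O(1)$. Hence $e^\ell$ has a holomorphic inverse $\cZ:\CC_+\to\mathcal V$.

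Let $\Phi(\omega)=\cZ(\omega)/\omega$. We claim that $\Im\Phi\le0$. If $\cZ(\omega)=z\in\overline{\CC}_+$, then $\Phi(\omega)=w_*(z)$ and the claim holds. If $\cZ(\omega)=\bar z$ with $z\in\CC_+$, then $\Phi(\omega)$ has argument
\[
-\arg z-\arg\omega=P\vartheta(z)-\arg\zeta(z).
\]
The left side is negative and the right side exceeds $-\pi$, which proves the claim.

The map $u$ is real, analytic and locally invertible on $[-\infty,0]$, which it maps onto itself. So $\Phi$ continues analytically, with real values, across a neighborhood of $[-\infty,0]$ in $\RR\cup\{\infty\}$. Also $\Phi(\infty)=1$ and $\Phi(0)=w_*(0)=1-\gamma$. The Nevanlinna representation gives
\[
\Phi(\omega)=1+\int\frac{\mathrm d\varrho(y)}{\omega-y},\qquad\int\frac{\mathrm d\varrho(y)}y=\gamma,
\]
for a positive measure $\varrho$ with compact support in $(0,\infty)$. Then $\mathrm dH=\mathrm d\varrho/(\gamma y)$ defines an element of $\cH$, and $z/u(z)=\Phi(u(z))$ is equation \eqref{eq:MP}. Uniqueness of its solution gives $w=w_*$.
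\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Parts 1 and 2}
Take a calibrated $\varphi$ and any $H\in\cH$. We claim that for $x>0$,
\begin{equation}\label{eq:support}
-\Im(wF)\le2|w|(\sin\theta-\theta\cos\theta),
\end{equation}
with equality exactly when $\theta(x)=\vartheta(x)$.

The function $\phi\mapsto-\Im(e^{-\im\theta}c(\phi))$ has derivative $4\sin\phi\sin(\theta-\phi)$. On $[0,\pi/2]$ it therefore has its unique maximum at $\phi=\theta$, with value $2(\sin\theta-\theta\cos\theta)$. This proves the claim on $[x_-,x_+]$. Elsewhere the left side of \eqref{eq:support} is $|w|F\sin\theta\le0$, while the right side is positive unless $\theta=0$.

The function
\[
A(z)=F(z)-\beta\psi(z)=\beta\big[z-h(z)+\log(h(z)/z)\big]
\]
is admissible, with $A(\infty)=-\beta h_0$ and $A(0)=\beta\log h'(0)$. Integrate \eqref{eq:support} against $\mathrm dx/(\pi\gamma x)$ and apply \eqref{eq:cauchy} to $wA$ at $z=0$. The result is
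\begin{multline*}
\beta\int\psi\dd G+\frac{A(\infty)-(1-\gamma)A(0)}\gamma\\
\le2\int(1-\theta\cot\theta)\dd G.
\end{multline*}
By \eqref{eq:psi} and \eqref{eq:angle}, this is \eqref{eq:sharp}. Equality holds exactly when $\theta\equiv\vartheta$, that is, for the spectrum $H_\beta$ given by Lemma~\ref{lem:deconv}. Thus $H_\beta$ is the unique maximizer of $\cD-\beta D$. Since $\varphi$ is the maximum of its angle $\theta$, the calibrated $\varphi$ is unique. This proves part 1.

The calibrated $\varphi$ is the only zero of $x_0-(1-\gamma)$, which is jointly continuous and changes sign there. So $\varphi$ is continuous in $\beta$. Then so are $\vartheta$, $x_\pm$ and $G$, and by \eqref{eq:psi} so is $D(H_\beta)$.

At $\beta=1$ we maximize $-R\le0$. The point mass at $1$ has $R=0$, so it equals $H_1$, and $D(H_1)=0$. As $\beta\to0$ we have $\varphi<\varphi_\beta\to0$, and
\[
\gamma\int\frac{x}{1+x^2}\dd G=-\Im w(\im)\le2\sin\varphi\to0.
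\]
The mass of $G$ thus leaves every compact subset of $(0,\infty)$, and $D(H_\beta)\to\infty$ by \eqref{eq:psi}. Hence every $d>0$ equals $D(H_\beta)$ for some $\beta\in(0,1)$.

For this $\beta$, part 1 shows that $H_\beta$ is the unique maximizer under $D(H)\le d$, with value $\beta d+\Lambda_\gamma(\beta)$. Applying \eqref{eq:sharp} to $H_\beta$ with any other $\beta'$ shows that this value is the stated minimum. \hfill$\square$

\section{Explicit Bounds}
\subsection{Comparison with the White Spectrum}
Let $G_1$ be the Marchenko-Pastur law, which corresponds to $H_1$. On its support, $u=\bar w=1+\sqrt\gamma e^{\im\omega}$ with $0\le\omega\le\pi$, and $x=|u|^2$. Also $\delta=1$ and $\mathrm dG_1=2\sin^2\omega\dd\omega/(\pi x)$. Put $M(t)=\int e^{-t\alpha}\dd G_1$, where $\alpha$ is computed from this $w$.

\begin{lemma}\label{lem:comp}
For every $H\in\cH$ and $t\ge0$,
\[
2t\cD(H)\le2R(H)+\log M(t).
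\]
\end{lemma}
\begin{proof}
We adapt Littlewood's subordination argument. Regard $\alpha$ as a real-analytic function of $w\in\mathbb B$. The functions $v=\Im(1/w)$ and $v\alpha=\Im((1+\log w)/w)$ are harmonic, and $v\ge0$ on the lower half of $\mathbb B$. There $ve^{-t\alpha}$ is subharmonic, because by convexity it is a supremum of linear combinations of $v$ and $v\alpha$.

On $\partial\mathbb B$, the function $ve^{-t\alpha}$ is real-analytic and odd under conjugation. So it equals $-\Im f$ there, for some $f$ that is holomorphic near $\mathbb B$ and real on the diameter. The maximum principle on the lower half disc gives $e^{-t\alpha}/|w|^2\le[f]$.

By \eqref{eq:sum1}, $\int\delta e^{-t\alpha}\dd G\le mf'(1)$. Equality holds for $H_1$, whose $w$ lies on $\partial\mathbb B$, so $f'(1)=M(t)$. Jensen's inequality and \eqref{eq:angle} now give
\[
\int\log\delta\dd G+2t\cD(H)\le\log m+\log M(t).
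\]
Use $\log m\le m-1$ and \eqref{eq:R} to conclude.
\end{proof}

For $0\le a\le\gamma$, put $K_a(u)=\gamma(1-a)/|u-1+a|^2$. The case $q=0$ of the Askey-Wilson integral \cite{aw} states that, for $\xi_1,\xi_2,\xi_3\in(-1,1)$,
\[
\frac2\pi\int_0^\pi\frac{\sin^2\omega\dd\omega}{\prod_j|1+\xi_je^{\im\omega}|^2}=\prod_{j<k}\frac1{1-\xi_j\xi_k}.
\]
With $\xi=(\sqrt\gamma,a/\sqrt\gamma,a'/\sqrt\gamma)$ it gives $\int K_aK_{a'}\dd G_1=(1-aa'/\gamma)^{-1}$. Since $K_0=1$ on the circle, we obtain
\begin{equation}\label{eq:cov}
\mathrm{Cov}_{G_1}(K_a,K_{a'})=\sum_{j\ge1}(aa'/\gamma)^j.
\end{equation}

\begin{lemma}\label{lem:mgf}
We have $M(t)=1+\kappa_\gamma t^2/2+O(t^3)$ as $t\to0$, and $M(t)\le1+\gamma t^2$ for $0\le t\le1/2$.
\end{lemma}
\begin{proof}
By \eqref{eq:angle}, $\int\alpha\dd G_1=0$. On the circle $w=(u-1+\gamma)/(u-1)$, so
\begin{align*}
\frac1\gamma\int_0^\gamma K_a\dd a&=\frac1{\Im u}\Im\int_{1-\gamma}^1\frac{u\dd y}{y-u}\\
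&=-\frac{\Im(u\log w)}{\Im u}=1-\alpha.
\end{align*}
Integrating \eqref{eq:cov} over $a$ and $a'$ gives $\int\alpha^2\dd G_1=\kappa_\gamma$. This proves the first claim.

Put $r=|w|=\sqrt x\ge1-\sqrt\gamma$, so that $-\alpha\le\log(1/r)$. Since $\sin\theta\le\sqrt\gamma$, the density of $r$ under $G_1$ is at most $2/(\pi\sqrt\gamma)$. Convexity of $-\log$ gives $\int_{1-\sqrt\gamma}^1\log^j(1/r)\dd r\le j!\,\gamma^{(j+1)/2}$. The function $e^y-1-y-y^2/2$ is increasing and vanishes at $0$. Therefore, for $t\le1/2$,
\[
M(t)-1-\frac{\kappa_\gamma t^2}2\le\frac2\pi\sum_{j\ge3}(t\sqrt\gamma)^j\le\frac2\pi\gamma t^2.
\]
Finally, $(\pi^2/6-1)/2+2/\pi<1$.
\end{proof}

\subsection{Weak and Strong Changes}
\begin{proposition}\label{prop:size}
Write $\Delta=\Delta_\gamma(d)$. Then $0\le\Delta<d$ and
\[
\frac{d^2}{d-\Delta}-d=\Delta+\frac{\Delta^2}{d-\Delta}\le\frac{5\gamma}2.
\]
The left side tends to $\kappa_\gamma$ as $d\to0$ and to $s_\gamma$ as $d\to\infty$.
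\end{proposition}
\begin{proof}
We have $0=\cD(H_1)\le\Delta\le s_\gamma\le\gamma/2$ by \eqref{eq:angle}. Apply Lemmas~\ref{lem:comp} and \ref{lem:mgf} to the maximizer, for which $R=d-\Delta$. The choice $t=\Delta/\gamma$ gives $d-\Delta\ge\Delta^2/(2\gamma)$. This proves $\Delta<d$ and the uniform bound. The choice $t=2\Delta/\kappa_\gamma$ gives $d-\Delta\ge\Delta^2/\kappa_\gamma-O(\Delta^3)$, so the upper limit as $d\to0$ is at most $\kappa_\gamma$.

By \eqref{eq:angle}, $\cD(H_\beta)\ge s_\gamma-(1-\varphi\cot\varphi)$, which tends to $s_\gamma$ as $\beta\to0$. Since $\Delta$ is nondecreasing in $d$, it tends to $s_\gamma$. This gives the limit as $d\to\infty$.

It remains to find weak changes that approach $\kappa_\gamma$. Fix $a_0\in(0,\gamma)$ and put $r_j=\int_{a_0}^\gamma a^{j-1}\dd a$. Let $H$ place mass $\varepsilon\dd a/a$ at $y=1-a$ for $a\in[a_0,\gamma]$, and its remaining mass at $1$. Where $G$ has positive density, \eqref{eq:im} and the imaginary part of \eqref{eq:MP} give
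\[
\gamma\int\frac{y^2\dd H}{|u-y|^2}=1,\qquad\gamma\int\frac{y\dd H}{|u-y|^2}=\frac{x}{|u|^2}=\frac1\delta.
\]
Subtracting, $1/\delta-1=\varepsilon\int_{a_0}^\gamma K_a(u)\dd a$.

The first identity gives $|u-1|^2\ge\gamma-O(\varepsilon)$. Since $\gamma<\sqrt\gamma$, the distances $|u-1+a|$ stay bounded below as $\varepsilon\to0$. It follows that $|u-1|^2=\gamma+O(\varepsilon)$ and $|u|^2=x+O(\varepsilon)$. These two moduli determine $K_a(u)$, which therefore converges uniformly to its expression in $x$ under $H_1$. Also $G\to G_1$ weakly. By \eqref{eq:cov},
\[
\mathrm{Var}_G(\delta)=\varepsilon^2\sum_{j\ge2}\gamma^{1-j}r_j^2+o(\varepsilon^2).
\]

Rescale $H$ to a law $\tilde H$ of mean one, which divides $\delta$ by $m=1+O(\varepsilon)$. By the definition of $D$ and by \eqref{eq:R},
\[
D(\tilde H)\sim\frac\varepsilon2\sum_{j\ge2}\frac{r_j}j,\qquad R(\tilde H)\sim\frac{\varepsilon^2}4\sum_{j\ge2}\gamma^{1-j}r_j^2.
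\]
Every small $d$ equals $D(\tilde H)$ for some small $\varepsilon$, and then $d-\Delta\le R(\tilde H)$. Thus
\[
\liminf_{d\to0}\frac{d^2}{d-\Delta}\ge\frac{(\sum_{j\ge2}r_j/j)^2}{\sum_{j\ge2}\gamma^{1-j}r_j^2}.
\]
As $a_0\to0$ we have $r_j\uparrow\gamma^j/j$, and the ratio tends to $(\gamma\kappa_\gamma)^2/(\gamma^2\kappa_\gamma)=\kappa_\gamma$.
\end{proof}

\section{From Divergence to Delay}
We use the following result of Ledoit and P\'ech\'e \cite[Thms.~1.4 and 1.5]{lp}. Let $\gamma<1$, and let $(\lambda_i,\bv_i)$ be the eigenpairs of $\bW\bW^\top/n$, where the $n$ columns of $\bW$ are independent $\cN(\mathbf 0,\bS_n)$ vectors. If $g$ is bounded and continuous, or is the indicator of an interval, then
\begin{equation}\label{eq:LP}
\frac1p\sum_i\bv_i^\top\bS_n^{\pm1}\bv_i\,g(\lambda_i)\to\int\delta_\pm\,g\dd G,
\end{equation}
where $\delta_+=\delta$ and $\delta_-(x)=(2\Re w(x)-1+\gamma)/x$. The convergence is almost sure, and holds in $L^1$ by boundedness. We extend $\delta_\pm$ from $\supp G$ to bounded, uniformly continuous functions, with $\delta$ bounded away from zero.

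\subsection{Achievability}
The delay in the next proposition is the one given for LWISE in \cite{msrh}. To keep the argument self-contained, we use the sample splitting of \cite{adz,lam}.

\begin{proposition}\label{prop:upper}
Let $\gamma<1$. There are normal predictors such that, for every $H$ and $d$, \textsc{[Model($H,d$)]} implies
\[
\limsup_n p\,b_n^{-1}\WADD(\hat\tau_n)\le1/(d-\cD(H)).
\]
\end{proposition}
\begin{proof}
Let $k=\lceil\sqrt n\rceil$. From the first $n-k$ columns of the window, compute the sample mean $\hat\bmu$ and the eigenpairs $(\lambda_i,\bv_i)$ of the centered sample covariance. Let $\hat\sigma_i$ be the unbiased sample variance of the last $k$ columns in the direction $\bv_i$. Take $q_n=\cN(\hat\bmu,\sum_i\hat\sigma_i\bv_i\bv_i^\top)$.

Consider an increment $Z$ computed from post-change data, and put $\sigma_i=\bv_i^\top\bS_n\bv_i$. Given the $\bv_i$, the variables $\hat\sigma_i\sim\sigma_i\chi^2_{k-1}/(k-1)$ and $\bv_i^\top(\bx_t-\hat\bmu)\sim\cN(0,\sigma_i+\sigma_i/(n-k))$ are independent. Hence $\E Z^2=O(p^2)$ and
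\[
\E Z=pd-\frac12\Big(\sum_i\E\log\sigma_i-\log\det\bS_n\Big)+o(p).
\]
Now $\log\sigma_i\le\log\delta(\lambda_i)+\sigma_i/\delta(\lambda_i)-1$. Applying \eqref{eq:LP} with $n-k-1$ degrees of freedom gives $\E Z\ge p(d-\cD(H))-o(p)$. Here $d-\cD(H)\ge d-\Delta_\gamma(d)>0$.

Fix $\varepsilon>0$ and let $L=\lceil(1+\varepsilon)b_n/\E Z\rceil$, so that $L/n\to\infty$. Cut the post-change data into blocks of length $n+L$. The last $L$ increments of a block depend only on that block and are $n$-dependent. By Chebyshev's inequality, their sum is below $b_n$ with probability $O(nLp^2/b_n^2)=o(1)$. Otherwise an alarm has occurred by the end of the block, whatever the earlier data. Thus $\WADD(\hat\tau_n)\le(1+o(1))(n+L)$. Let $\varepsilon\to0$.
\end{proof}

\subsection{A Lower Bound for Every Predictor}
Take a centered model with covariances $\bS_n^0$, and let $\bS=\bO\bS_n^0\bO^\top$ with $\bO$ Haar distributed. Given $\bO$, let the $\bx_t$ be independent $\cN(\mathbf 0,\bS)$. Write $\bar q_t$ for the conditional density of $\bx_{t+1}$ given $\bx_1,\ldots,\bx_t$, and put $I_t=\E\,\KL(\bar q_t\|f_0)$. The next lemma is a form of Wald's identity for $n$-dependent variables \cite{janson}.

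\begin{lemma}\label{lem:wald}
For every $\gamma$ and every predictor, some rotation of $\bS_n^0$ has $\WADD(\hat\tau_n)\ge b_n/(I_n+\log2)$.
\end{lemma}
\begin{proof}
Let $\xi_t=\log(1+e^{Z_t})\ge Z_t^+$. Gibbs' inequality for the density $(q_n+f_0)/2$ shows that the mean of $\xi_t$, averaged over $\bO$, is at most $I_n+\log2$. Fix a rotation for which this bound holds, and take $\nu=0$.

We may assume $\E_0\hat\tau_n<\infty$. Then $b_n\le\sum_{t>n}\xi_t\mathbf 1\{\hat\tau_n\ge t-n\}$. The indicator depends only on $\bx_1,\ldots,\bx_{t-n-1}$, so it is independent of $\xi_t$. Taking expectations gives $b_n\le(I_n+\log2)\E_0\hat\tau_n$.
\end{proof}

To evaluate $I_n$ we need a stronger form of \eqref{eq:LP}. Results for individual eigenvectors are known under regularity conditions on $G$ \cite{dly}. The averaged statement \eqref{eq:strong} below needs no such conditions.

\begin{lemma}\label{lem:info}
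If $\gamma<1$ and the model has spectrum $H$, then $I_n/p\to R(H)$.
\end{lemma}
\begin{proof}
Let $B$ bound $\|\bS^{\pm1}\|$, and let $\bW=[\bx_1\cdots\bx_n]$. Let $\mathbf N^\pm$ be the matrix of $\bS^{\pm1}$ in the sample eigenbasis. Given $\bW$, the matrix $\mathbf N^-$ has density proportional to $\exp(-\frac n2\sum_i\lambda_iN^-_{ii})$ with respect to the invariant measure on its orbit. By symmetry under sign changes, $\E[\mathbf N^\pm\mid\bW]$ is diagonal, with entries $e_i^\pm\in[1/B,B]$. We first show that
\begin{equation}\label{eq:strong}
\frac1p\,\E\sum_i|e_i^\pm-\delta_\pm(\lambda_i)|\to0.
\end{equation}

Fix the sign and drop it from $e_i$ and $\mathbf N$. Integration by parts along rotations of the $(i,j)$ plane gives
\[
e_j-e_i=n(\lambda_i-\lambda_j)\,\E[N_{ij}N^-_{ij}\mid\bW].
\]
The $\lambda_i$ are almost surely distinct, so by Cauchy-Schwarz,
\begin{equation}\label{eq:ward}
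\sum_{i\ne j}\frac{|e_i-e_j|}{|\lambda_i-\lambda_j|}\le npB^2.
\end{equation}

Fix $\varepsilon>0$ and an integer $L>\max\supp G$, and cut $[0,L)$ into cells of length $2^{-k}$. Let $V_k$ be $1/p$ times the sum, over $\lambda_i<L$, of the distance from $e_i$ to the average of the $e_j$ in its cell. Cells with fewer than $\varepsilon2^{-k}p$ eigenvalues contribute at most $\varepsilon LB$ to $V_k$. The other cells contribute at most
\[
\frac{2^k}{\varepsilon p^2}\sum_{|\lambda_i-\lambda_j|\le2^{-k}}|e_i-e_j|.
\]
By \eqref{eq:ward}, these last quantities sum over $k\ge0$ to at most $2nB^2/(\varepsilon p)$. So the average of $V_k$ over $J<k\le2J$ is at most $\varepsilon LB+2nB^2/(\varepsilon Jp)$.

For each fixed cell, \eqref{eq:LP} shows that the sum of $(e_i-\delta_\pm(\lambda_i))/p$ over the cell tends to zero in $L^1$. Thus the left side of \eqref{eq:strong} is at most $\E V_k+o(1)$ plus the modulus of continuity of $\delta_\pm$ at $2^{-k}$. Average over $k$, and let $n\to\infty$, $J\to\infty$ and $\varepsilon\to0$ in turn. This proves \eqref{eq:strong}.

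The density $\bar q_n$ is centered, with covariance $\bar\bS=\E[\bS\mid\bW]$. With $\bar f=\cN(\mathbf 0,\bar\bS)$, we therefore have
\[
I_n=\E\,\KL(\bar q_n\|\bar f)+\E\,\KL(\bar f\|f_0).
\]
By \eqref{eq:strong} and \eqref{eq:R}, the second term is $pR(H)+o(p)$. The Gaussian logarithmic Sobolev inequality \cite{gross} and integration by parts bound the first term by
\[
\frac B2\E\Big\|\nabla\log\frac{\bar q_n}{\bar f}\Big\|^2=\frac B2\big(\E\|\nabla\log\bar q_n\|^2-\E\tr\bar\bS^{-1}\big),
\]
where the gradients are evaluated at $\bx_{n+1}$.

Now $\nabla\log\bar q_n=-\E[\bS^{-1}\mid\bW,\bx_{n+1}]\,\bx_{n+1}$. By exchangeability, its mean square norm is $\E\sum_i\lambda_i(e_i^-)^2$, computed from $n+1$ samples. Since $\E\sum_i\lambda_i^2=O(p)$, \eqref{eq:strong} shows that the expression in parentheses, divided by $p$, tends to
\[
\int\frac{(2\Re w-1+\gamma)^2-|w|^2}{x}\dd G.
\]
The numerator is $[f]$ for $f(w)=w(w-1+\gamma)^2$. As $f'(1-\gamma)=0$, the integral vanishes by \eqref{eq:sum2}.
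\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3, and Theorem~\ref{thm:size}, part 1]
Proposition~\ref{prop:size} gives $\Delta_\gamma(d)<d$. Every model with divergence $d$ has $\cD(H)\le\Delta_\gamma(d)$, so Proposition~\ref{prop:upper} gives $T_\gamma(d)\le1/(d-\Delta_\gamma(d))$. For the reverse inequality, apply Lemmas~\ref{lem:wald} and \ref{lem:info} to a centered model with spectrum $H_\beta$, for which $R(H_\beta)=d-\Delta_\gamma(d)$. The quantity estimated in Proposition~\ref{prop:size} is then $d^2\cL_\gamma(d)$.
\end{proof}

\begin{remark}
The KL risk of a predictor is $\KL(\cN(\bmu_n,\bS_n)\|f_0)-\E Z$, and the Haar average of $\E Z$ is at most $I_n$. So for $\gamma<1$, the same arguments identify $\Delta_\gamma(d)$ as the minimax limiting KL risk per coordinate, for density estimation over the models with divergence $d$.
\end{remark}

\subsection{Windows Shorter than the Dimension}
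\begin{proof}[Proof of Theorem~\ref{thm:size}, part 2]
Let $\gamma>1$ and $0<\varepsilon<(1-1/\gamma)/4$. Choose $y\in(0,1)$ with $\varepsilon(y-1-\log y)=2d$. Let $\bS_n^0$ have $k=\lfloor\varepsilon p\rfloor$ eigenvalues equal to $y$, and the others equal to $1$. This is a centered model with divergence $d$.

Put $N=\lfloor(n+p)/2\rfloor$ and $\mathbf X=[\bx_1\cdots\bx_N]$. Let $\mathcal K$ be the divergence of the Haar mixture law of $\mathbf X$ from its pre-change law, so that $\mathcal K=\sum_{t<N}I_t$. The $I_t$ are nonnegative. They are nondecreasing, by exchangeability and because conditioning reduces entropy. Hence $I_n\le\mathcal K/(N-n)$.

Both laws of $\mathbf X$ are invariant under left rotations. So $\mathcal K$ is the divergence of the law of $\mathbf\Gamma=\mathbf X^\top\mathbf X$ from $\mathcal W_p$, where $\mathcal W_r$ denotes the standard $N\times N$ Wishart law with $r$ degrees of freedom. Up to a normalizing constant, this divergence is
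\[
-\mathrm{Ent}(\mathbf\Gamma)-\tfrac12(p-N-1)\E\log\det\mathbf\Gamma+\tfrac12\E\tr\mathbf\Gamma,
\]
with $\mathrm{Ent}$ the differential entropy. We have $\mathbf\Gamma=\mathbf\Gamma_0+y\mathbf\Gamma_1$, with independent $\mathbf\Gamma_0\sim\mathcal W_{p-k}$ and $\mathbf\Gamma_1\sim\mathcal W_k$. Adding $y\mathbf\Gamma_1$ lowers neither the entropy nor the determinant. Thus
\[
\mathcal K\le\KL(\mathcal W_{p-k}\|\mathcal W_p)+kN/2.
\]
The divergence on the right is at most its symmetrization. By Bartlett's decomposition, that equals
\[
\frac k2\sum_{j=0}^{N-1}\E\big[\log\chi^2_{p-j}-\log\chi^2_{p-k-j}\big]\le\frac{k^2N}{2(p-k-N-1)},
\]
where we used $\E\log(1+\chi_k^2/\chi_r^2)\le k/(r-2)$ for independent variables.

It follows that $\limsup_nI_n/p\le C\varepsilon$, with $C$ depending only on $\gamma$. Lemma~\ref{lem:wald} gives $T_\gamma(d)\ge1/(C\varepsilon)$, and $\varepsilon$ can be taken arbitrarily small.
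\end{proof}

\section{Conclusion}
We determined the delay that a window-limited CuSum can guarantee for a high-dimensional normal change of given divergence, when the threshold grows faster than $n^2$. For $\gamma<1$, the guarantee is given by a conformal map with a cycloid slit, and a plug-in predictor attains it. For $\gamma>1$, there is no finite guarantee without a restriction such as a common bound on the condition number. The lower bounds concern the CuSum recursion with threshold $b_n$, and we have not treated $\gamma=1$. We leave open whether $\cL_\gamma(d)\le\kappa_\gamma/d^2$ holds for all $d>0$ and $\gamma<1$.

\end{document}
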